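\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Efficient Blind Disentangling of Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note shows that a single copy of a homogeneous matrix product state can be disentangled without first being learned. One fixed circuit reads the $n$ sites in order, resets each to $\ket0$, and leaves the state undamaged in a memory of $O(d\chi^2\log n+\chi^6\log^2n)$ qubits. It works for all tensors and boundary conditions of physical dimension $d$ and bond dimension $\chi$, and it uses $\poly(d,\chi,\log n)$ gates per site. The idea is to replace each step of real-space renormalization by a reversible map that commutes with permutations of the blocks. Earlier methods needed the tensors, many copies, or time exponential in the bond dimension. The memory is optimal up to a constant for the larger class of states that the circuit accepts. We also obtain efficient tomography from one chain, with no injectivity or mixing assumption.
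\end{abstract}

\maketitle

Matrix product states (MPS) describe both the ground states of gapped spin chains and the output of a small emitter that releases particles one at a time \cite{FNW,Schon}. In either setting the tensors are often the same at every site. Such a \emph{homogeneous} MPS has the form
\begin{equation}\label{mps}
\ket\psi=\sum_{z_1,\ldots,z_n}\Tr(BA_{z_1}\cdots A_{z_n})\ket{z_1,\ldots,z_n},
\end{equation}
where each $z_i$ takes $d$ values and $A_z,B$ are $\chi\times\chi$ matrices. The GHZ, W, cluster and AKLT states are examples.

An MPS can be undone by a staircase of gates that leaves almost every site in $\ket0$. Landon-Cardinal, Liu and Poulin \cite{LLP} (see also \cite{Cramer}) made this into a tomography protocol that needs no injectivity. They measure many copies to find the first gate, apply it to fresh copies to find the second, and so on. The gates depend on the state, and the copies that reveal them are destroyed. The protocol therefore does not apply to a single chain, such as the light from a source that is never reset.

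Counting suggests that no learning should be necessary. The amplitudes in (\ref{mps}) are polynomials of degree $n$ in the $d\chi^2$ entries of the $A_z$, so all such states fit together in $O(d\chi^2\log n)$ qubits. This observation goes back to Werner \cite{NV}, and Bai, Yang and Chiribella \cite{BYC} studied the resulting compression problem. Their explicit circuit requires known tensors. Their general algorithm works with a spanning set of the family, whose size is a power of $n$ with exponent of order $d\chi^2$ \cite{NV,Procesi}. One could instead apply universal compression \cite{JHHH,BCH} to blocks of $L$ sites. The unknown support of a block then costs about $d^L$ qubits, which restricts $L$ to $O(\log n)$ and leaves a memory of order $n/\log n$.

Here we give a staircase whose gates do not depend on the state. Its memory and its gate count per site are both polynomial in $d$, $\chi$ and $\log n$. It is exact apart from gate synthesis, and it preserves entanglement with other systems, including the emitter. Such a circuit was known for $\chi=1$ \cite{BCH,PB}. Ours also stores one copy of the unique ground state of any gapped translation-invariant ring in $n^{o(1)}$ qubits. A related procedure performs tomography on a single chain. Earlier guarantees for homogeneous chains assume fresh copies and well-conditioned correlations \cite{Fanizza}, or are asymptotic and assume mixing \cite{GK}.

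The tree of blocks that we use is that of MPS renormalization \cite{RG}. The map at each level is closely related to the random purification channel \cite{TWZ}, to the dimension reduction maps of \cite{LT,Utsumi}, and to the paired Clebsch--Gordan transforms of \cite{GY}. What is new is that a reversible version of this map preserves the linear span of the states we care about, so it can be iterated along a correlated chain. The price of efficiency is a memory larger than the counting bound above, and we do not close this gap.

\paragraph{Blind disentangling}
A \emph{block of level $\ell$} is an interval $\{j2^\ell+1,\ldots,(j+1)2^\ell\}$ contained in the chain. Call a vector of the chain and an arbitrary reference system \emph{$r$-regular} if, for each $\ell$, there is one subspace $S_\ell$ of dimension at most $r$ that supports every block of level $\ell$. Let $\R$ be the linear span of all $r$-regular vectors, over all choices of the $S_\ell$.

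The state (\ref{mps}) is $\chi^2$-regular. Indeed, every interval of length $L$ is supported on the span of the vectors $\sum_z\Tr(XA_{z_1}\cdots A_{z_L})\ket z$, where $X$ ranges over $\chi\times\chi$ matrices. This remains true when the boundary is entangled with a reference.

\medskip\noindent\textbf{Theorem 1.} \emph{For all $n\ge2$, $d$ and $r$ there are unitaries $U_1,\ldots,U_n$, where $U_t$ acts on site $t$ and on a memory of
\begin{equation}\label{K}
K=O(dr\log n+r^3\log^2n)
\end{equation}
qubits, such that every $\ket\psi\in\R$ satisfies
\begin{equation}\label{main}
U_n\cdots U_1\ket\psi\ket0=\ket0^{\otimes n}\ket{\eta_\psi}
\end{equation}
for some vector $\ket{\eta_\psi}$ of the memory and the reference. The $U_t$ do not depend on $\ket\psi$. An explicit circuit with $\poly(d,r,\log(n/\epsilon))$ gates per site implements (\ref{main}) within error $\epsilon$, using a reusable workspace of that size.}\medskip

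The inverse circuit restores the chain. If the $S_\ell$ were known, we would encode each site in $\C^r$, then encode each pair of outputs in $\C^r$, and continue up a binary tree. To do this without knowing them, we use one device per level, which we call an \emph{absorber}. It receives inputs in $\C^D$ one at a time and returns outputs in $\C^r$. It may fail, and we call a failure an \emph{overflow}.

\medskip\noindent\textbf{Lemma.} \emph{For $D\ge r$ there is an absorber with a memory of $O(rD\log n)$ qubits and the following properties. Let $V$ be the linear map given by $m\le n$ steps without overflow, starting from a fixed basis state of the memory.}

\emph{(a) If $\dim S\le r$, no overflow occurs on $S^{\otimes m}$, and $V$ is isometric there.}

\emph{(b) There are memory vectors $\ket{f_\alpha}$ and linear maps $g_\alpha:\C^D\to\C^r$ such that}
\begin{equation}\label{expand}
V=\sum_\alpha\ket{f_\alpha}\otimes g_\alpha^{\otimes m}.
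\end{equation}

\emph{(c) One step takes $\poly(D,\log(n/\delta))$ gates at error $\delta$.}\medskip

Property (b) is what allows iteration. The absorber entangles its outputs with the memory and with each other, so they need not form an MPS of small bond dimension. But each term of (\ref{expand}) applies the same map to every input, and this preserves regularity. Linearity handles the sum.

We prove the lemma in the next section. The circuit of Theorem 1 has absorbers $\ell=0,\ldots,\lfloor\log_2n\rfloor$, with input dimensions $D_0=\max(d,r)$ and $D_\ell=r^2$ for $\ell\ge1$. Each has a waiting register $\C^r$. The unitary $U_t$ acts as follows.
\begin{enumerate}
\item Swap site $t$ into the input of absorber $0$, leaving $\ket0$ behind. Set $\ell=0$.
\item Apply one step of absorber $\ell$.
\item If waiting register $\ell$ is empty, move the output there and stop. Otherwise, pass its content and the new output together to absorber $\ell+1$, increase $\ell$, and return to step 2.
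\end{enumerate}
Which registers are occupied depends only on $t$. The lemma gives the memory (\ref{K}), and it gives the gate count because there are at most $2n$ absorber steps in all. It remains to show that no overflow occurs.

By linearity, take $\ket\psi$ to be $r$-regular. Gates on disjoint registers commute, so we may analyze the circuit one level at a time. Absorber $\ell$ receives $m_\ell=\lfloor n/2^\ell\rfloor$ inputs, one for each block of level $\ell$. Suppose that the lower absorbers have not overflowed. Expanding each by (\ref{expand}), we find that the state is a linear combination of vectors
\begin{equation}\label{term}
\ket f\otimes g_{\ell-1}^{\otimes m_{\ell-1}}\cdots g_1^{\otimes m_1}g_0^{\otimes m_0}\ket\psi .
\end{equation}
Here $g_i$ is one of the maps for absorber $i$, and unpaired outputs are left alone. In (\ref{term}), every block of level $\ell$ has been acted on by the same linear map
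\begin{equation}\label{G}
G=g_{\ell-1}^{\otimes2}\,g_{\ell-2}^{\otimes4}\cdots g_0^{\otimes2^\ell}.
\end{equation}
All inputs to absorber $\ell$ are therefore supported on $GS_\ell$, which has dimension at most $r$. By (a), the amplitude for overflow vanishes on each vector (\ref{term}), and hence on their sum. Induction on $\ell$ proves Theorem 1.

Homogeneity can be traded for copies. Given $M$ copies of an arbitrary open-boundary MPS, use one absorber per site, with $D=d\chi$ and $r=\chi$. From each copy, absorber $i$ receives site $i$ and the output of absorber $i-1$. The same induction applies, with the Schmidt space of the first $i$ sites in place of $S_\ell$. This is the staircase of \cite{LLP} with fixed gates, and it stores the copies in $O(nd\chi^2\log(M+1))$ qubits.

\paragraph{Absorbers}
An absorber runs one Schur transform forward and a second one backward. For a Young diagram $\lambda$, let $Q^D_\lambda$ be the corresponding irreducible representation of $U(D)$, with unit highest weight vector $h_\lambda$. The Clebsch--Gordan transform is the isomorphism
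\begin{equation}
Q^D_\lambda\otimes\C^D\cong\bigoplus_jQ^D_{\lambda+e_j},
\end{equation}
where $j$ runs over the rows to which a box can be added. Bacon, Chuang and Harrow \cite{BCH} implement it within error $\delta$ using $\poly(D,\log(N/\delta))$ gates, for diagrams of at most $N$ boxes. They store vectors in the basis of Gelfand--Tsetlin patterns. If $\lambda$ has at most $r+1$ rows, only $O(rD)$ fixed positions of a pattern can be nonzero.

We need to fix the phases of the embeddings $\iota_{\lambda,j}:Q^D_{\lambda+e_j}\to Q^D_\lambda\otimes\C^D$. Comparing weights gives
\begin{equation}\label{hw}
\iota_{\lambda,j}h_{\lambda+e_j}=\beta_{\lambda,j}\,h_\lambda\otimes\ket j+\sum_{i<j}v_i\otimes\ket i .
\end{equation}
Here $\beta_{\lambda,j}\ne0$, because a highest weight vector of the tensor product always has a component along $h_\lambda$. We choose $\beta_{\lambda,j}>0$. In the convention of \cite{BCH} this coefficient is an explicit product of at most $D$ real factors, so correcting its sign is an efficient diagonal gate.

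Now let $p$ be a path that adds two boxes to $\lambda$ and ends at $\mu$. It defines an embedding $\iota_p$ of $Q^D_\mu$ in $Q^D_\lambda\otimes\C^D\otimes\C^D$. The \emph{content} of a box is its column minus its row. Let $a$ be the content of the second box minus that of the first, and let $p'$ add the boxes in the opposite order. The swap $\sigma$ of the two factors $\C^D$ satisfies
\begin{equation}\label{young}
\sigma\iota_p=a^{-1}\iota_p+\sqrt{1-a^{-2}}\;\iota_{p'} .
\end{equation}
If $p'$ does not exist, then $|a|=1$ and the last term is absent.

Equation (\ref{young}) is Young's orthogonal form. It holds in any convention up to the phase of the last coefficient \cite{OV}, so we only need to check that phase. Let the boxes lie in rows $i<j$, and let $p$ add the one in row $j$ first. By (\ref{hw}), the coefficient of $h_\lambda\otimes\ket i\ket j$ is zero in $\iota_ph_\mu$, and it is positive in both $\sigma\iota_ph_\mu$ and $\iota_{p'}h_\mu$. The last coefficient in (\ref{young}) is thus positive. Since $\sigma$ is Hermitian, the same holds with $p$ and $p'$ exchanged.

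For $\lambda$ inside the $r\times n$ rectangle, let $\lambda^c=(n-\lambda_r,\ldots,n-\lambda_1)$ be its complement, rotated by a half turn. The memory of the absorber is
\begin{equation}
\bigoplus_\lambda Q^D_\lambda\otimes Q^r_{\lambda^c},
\end{equation}
with room for one extra row and an overflow flag. It starts at the empty diagram, where both factors are one-dimensional. A step has two parts.
\begin{enumerate}
\item Apply the Clebsch--Gordan transform to $Q^D_\lambda$ and the input. This replaces $\lambda$ by $\lambda+e_j$ and writes $j$ in a register. If $j>r$, raise the flag and stop.
\item The diagram $(\lambda+e_j)^c$ is $\lambda^c$ with a box removed from row $r+1-j$. Use the inverse Clebsch--Gordan transform of $U(r)$ to embed $Q^r_{\lambda^c}$ in $Q^r_{(\lambda+e_j)^c}\otimes\C^r$. This consumes the register $j$. Output the factor $\C^r$.
\end{enumerate}
Both parts are coherent. The memory bound and (c) follow from \cite{BCH}.

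The first parts of $m$ steps together form the Schur transform. By Schur--Weyl duality, $S^{\otimes m}$ involves only diagrams with at most $\dim S$ rows. This proves (a).

For (b), we show that exchanging inputs $t$ and $t+1$ has the same effect as exchanging outputs $t$ and $t+1$. Fix a sequence of diagrams, and let $c_t$ be the content of the box added at step $t$. On the input side, the exchange acts by (\ref{young}) with $a=c_{t+1}-c_t$. On the output side, step $t$ removes a box of content $n-r-c_t$ from the complement. Read as an embedding of the larger complement, steps $t$ and $t+1$ form a path whose \emph{first} box is the one removed at step $t+1$. The exchange therefore acts by (\ref{young}) with
\begin{equation}
a=(n-r-c_t)-(n-r-c_{t+1})=c_{t+1}-c_t .
\end{equation}
The two actions agree, so $V$ intertwines all permutations. For each memory basis vector $\ket f$, the operator $\bra fV$ is then a symmetric tensor in $\mathrm{Hom}(\C^D,\C^r)^{\otimes m}$. Symmetric tensors are spanned by the powers $g^{\otimes m}$. This gives (\ref{expand}) and completes the proof of the lemma.

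\paragraph{Single-copy tomography}
We can also give up part of the chain to obtain a classical description of the rest. Cut it into windows of $L=2^k$ sites. Let $\bar\rho$ be the average state of the windows that remain after our procedure, conditioned on the measurement record, as in \cite{FKMO}. Conditioning is unavoidable, since one GHZ chain can reveal only one of its branches.

\medskip\noindent\textbf{Theorem 2.} \emph{There is a constant $c$ with the following property. Let $0<\epsilon<1$ and
\begin{equation}
n\ge c\,L\,\epsilon^{-2}(dr+r^3)\log^2(2L)\log n .
\end{equation}
Given one copy of an $r$-regular state, a $\poly(n)$-time procedure consumes at most half of the windows and outputs a tree tensor network for a density matrix $\hat\rho$ with $\E\|\hat\rho-\bar\rho\|_1\le\epsilon$.}\medskip

The factor $L/\epsilon^2$ is necessary even for product states, where the single-site state must be found to within an angle $O(\epsilon/\sqrt L)$.

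We first explain how to learn a subspace from correlated inputs. On $(\C^D)^{\otimes m}$, let $\Pi_\lambda$ project onto the component with diagram $\lambda$, and set
\begin{equation}
C_m=\sum_\lambda\frac{\dim Q^D_\lambda}{\dim Q^r_\lambda}\,\Pi_\lambda ,
\end{equation}
where $\lambda$ has at most $r$ rows. By Weyl's formula, the ratio equals $\prod_{i\le r<j\le D}(\lambda_i+j-i)/(j-i)$. It therefore lies between $1$ and $(m+1)^{rD}$.

Let $P$ be a Haar-random projector of rank $r$. Schur's lemma gives $\int P^{\otimes m}dP=C_m^{-1}$, with the inverse taken on the support. Thus $\{C_mP^{\otimes m}dP\}$ is a measurement on that support.

Suppose that $m'\ge m$ inputs are in any joint state supported on $S^{\otimes m'}$, with $\dim S\le r$. Measure the first $m$ to obtain $P$, and test whether all the others lie in its range. The test passes with probability $\langle C_mC_{m'}^{-1}\rangle$. The two operators commute, and $1-x\le-\ln x$, so
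\begin{equation}\label{potential}
\Pr[\text{test fails}]\le\langle\ln C_{m'}\rangle-\langle\ln C_m\rangle .
\end{equation}
This bound telescopes, whatever the correlations between inputs.

The procedure learns isometries $W_\ell:\C^r\to\C^{D_\ell}$ for $\ell=0,\ldots,k$, viewing each site as embedded in $\C^{D_0}$. To \emph{filter} a window at level $\ell$, we test each of its inputs at that level with $W_\ell W_\ell^\dagger$ and, if all pass, apply $W_\ell^\dagger$ to each. Put the windows in uniformly random order. For $\ell=0,\ldots,k$, take the next $M$ windows and do the following.
\begin{enumerate}
\item Choose $u$ uniformly from $\{0,\ldots,M-1\}$.
\item Filter the first $u$ of these windows at all levels below $\ell$, and keep those that pass.
\item Apply the measurement above to all their level-$\ell$ inputs. Let $W_\ell$ be an isometry onto the range of the outcome $P$.
\end{enumerate}
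As in (\ref{G}), the inputs in step 3 lie in a common subspace of dimension at most $r$. This holds however poor the earlier estimates are.

Condition on the outcomes of the earlier levels, and average over the random order. The unused windows are then in a permutation-invariant state. Let $\Phi(u)$ be the expectation of $\ln C_m$ on the inputs kept from the first $u$ windows, where $m$ is their random number. Then $\Phi(0)=0$ and $\Phi(M)\le rD_\ell\ln(n+1)$.

Consider the event that a remaining window passes all levels below $\ell$ and fails at level $\ell$. By permutation invariance, we may compute its probability using window $u+1$ of the batch. By (\ref{potential}), this probability is at most $\Phi(u+1)-\Phi(u)$, since a window that fails earlier adds no inputs. Now average over $u$ and sum over $\ell$. The isometry $W=W_0^{\otimes L}W_1^{\otimes L/2}\cdots W_k$ satisfies
\begin{equation}\label{leak}
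\E\bigl[1-\Tr W^\dagger\bar\rho W\bigr]\le\gamma:=\frac{(rD_0+kr^3)\ln(n+1)}{M}.
\end{equation}

It remains to estimate the $r\times r$ matrix $W^\dagger\bar\rho W$. Filter $N$ further windows at all levels. If window $j$ fails, set $Y_j=0$. Otherwise, measure its output in a Haar-random basis and set $Y_j=(r+1)\ket v\bra v-I$, where $\ket v$ is the outcome. This is an unbiased estimator of the filtered state, and $\|Y_j\|_2^2\le2r^2$. Let $Y$ be the mean of the $Y_j$.

Let $Y'$ be the mean that would be obtained from $N$ of the remaining windows, chosen at random. Its expectation given the record is $W^\dagger\bar\rho W$. The $2N$ outcomes are exchangeable, so the cross terms in $\E\|\sum_j(Y_j-Y_j')\|_2^2$ vanish. Hence
\begin{equation}
\E\|Y-W^\dagger\bar\rho W\|_1\le\E\|Y-Y'\|_1\le\sqrt{8r^3/N}.
\end{equation}
By (\ref{leak}) and the gentle measurement lemma,
\begin{equation}
\E\|WYW^\dagger-\bar\rho\|_1\le2\sqrt\gamma+\sqrt{8r^3/N}.
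\end{equation}
Replacing $Y$ by the density matrix nearest in trace norm increases this bound by at most a constant factor. Taking $\gamma$ and $r^3/N$ to be small multiples of $\epsilon^2$, and counting $(k+1)M+N$ windows, gives the stated length.

Finally, we implement the measurement of $P$ by purifying and then estimating a pure state, following \cite{TWZ,PSTW}. Apply the Schur transform, measure $\lambda$, and keep only $Q^D_\lambda$. Adjoin a maximally mixed state on $Q^r_\lambda$ and the normalized state $\sum_p\ket p\ket p$, where $p$ runs over the paths to $\lambda$. Undo the Schur transforms in dimensions $D$ and $r$. These operations are efficient \cite{TWZ}, and by (\ref{young}) they produce a state in the symmetric subspace of $(\C^D\otimes\C^r)^{\otimes m}$.

Rewrite this state in occupation numbers of $Dr$ bosonic modes, and make a heterodyne measurement of each mode. The outcomes form a $D\times r$ matrix $Z$. Output the projector $P$ onto its column space. The induced measurement on $Q^D_\lambda$ is covariant, and its element at $P$ is supported on the copy of $Q^r_\lambda$ determined by the range of $P$. The unitary group of that range acts irreducibly on this copy. Schur's lemma and normalization then identify the measurement as $C_mP^{\otimes m}dP$.

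Each mode holds at most $n$ bosons, so rounding its outcome to a grid of inverse polynomial spacing gives a measurement of polynomial size. A heterodyne density never exceeds $1/\pi$. Conditioned on the other columns, a column of $Z$ thus lies within distance $\delta$ of their span with probability at most $\delta^2$. Inverse polynomial precision in $Z$ therefore suffices, and Theorem 2 follows.

\paragraph{Accuracy}
The circuit of Theorem 1 is unitary, so a state within distance $\epsilon$ of $\R$ is disentangled within error $\epsilon$. We apply this to ground states, and then treat local noise, which can move a state far from $\R$.

Let $\ket\psi$ be the unique ground state of a translation-invariant nearest-neighbor Hamiltonian on a ring, with constant $d$, bounded terms and constant gap. For an open chain with bounded terms, constant $d$ and constant gap, Arad, Kitaev, Landau and Vazirani \cite{AKLV} approximate a unique ground state within any inverse polynomial error by an MPS of bond dimension $n^{o(1)}$. Folding the ring about the midpoint of a block gives an open chain of local dimension at most $d^2$ that begins with that block. So for any $\gamma=1/\poly(n)$ there are projectors $P_\ell$ of rank $r=n^{o(1)}$ that capture weight at least $1-\gamma$ on every block of level $\ell$.

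Let $\mathcal P_\ell$ be the product of $P_\ell$ over those blocks, and put $\ket{\psi'}=\mathcal P_0\mathcal P_1\mathcal P_2\cdots\ket\psi$. In $\ket{\psi'}$, each block of level $\ell$ is supported on the image of the range of $P_\ell$ under one fixed map. Hence $\ket{\psi'}$ is $r$-regular. Also,
\begin{equation}
\bigl\|\ket\psi-\ket{\psi'}\bigr\|\le\sum_\ell\sqrt{n\gamma/2^\ell}\le4\sqrt{n\gamma}.
\end{equation}
One circuit with $n^{1+o(1)}$ gates thus stores all these ground states in $n^{o(1)}$ qubits, with inverse polynomial error.

Next, suppose that a homogeneous MPS has suffered arbitrary errors on $t$ unknown sites. Provide $t+1$ memories, each with a counter of the sites it has read. Feed each site to the first memory that has not overflowed. This is reversible, since the memory just used is the last one with a nonzero counter.

Fix the error positions and the times of all earlier overflows. Operations on earlier sites do not change the subspaces that support error-free intervals of later sites. By the proof of Theorem 1, a memory cannot overflow until it has read a faulty site. There are therefore at most $t$ overflows, and $O((t+1)K)$ qubits suffice. By linearity, the error positions may be in superposition.

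For independent errors at rate $p\ge1/n$, we also close a memory once it has read $\lceil2/p\rceil$ sites. Except with probability $e^{-pn/3}$ there are at most $2pn$ errors, and the total memory is
\begin{equation}
O\bigl(pn\,[\,d\chi^2\log(2/p)+\chi^6\log^2(2/p)\,]\bigr).
\end{equation}

\paragraph{Limits on the memory}
Any circuit that achieves (\ref{main}) on $\R$, even with error $\epsilon<1$, needs $K\ge\log_2\dim\R$, where $\R$ is taken without a reference. We now show that (\ref{K}) is optimal up to a constant.

\medskip\noindent\textbf{Theorem 3.} \emph{For $d=2$, $n=2^k$ and $4\le r\le n^{1/16}$, we have $\log_2\dim\R=\Omega(r^3\log^2n)$.}\medskip

Let $s=2^b$ be the largest power of two with $2s+2\le r$, so that $s\ge r/8$. On a block of length at least $s$, let $w_0$ be the string of zeros. For $1\le i\le s$, let $w_i$ have a single one, at position $i$. Define vectors $\phi_\ell$ on $2^\ell$ sites by $\phi_{b+1}=w_0$ and
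\begin{equation}
\phi_\ell=\phi_{\ell-1}\otimes\phi_{\ell-1}+\sum_{h,i,j=1}^sx^{\ell}_{hij}\,w_h\otimes w_i\otimes w_j\otimes w_0 .
\end{equation}
The four factors in the sum have equal length, and the $x^\ell_{hij}$ are free parameters.

The vector $\phi_k$ is $r$-regular. For $\ell>b$, its blocks of level $\ell$ lie in the span of $\phi_\ell$, the strings $w_0,\ldots,w_s$, and (if $\ell<k$) the $s$ vectors $\sum_{h,i}x^{\ell+1}_{hij}w_h\otimes w_i$. Blocks of lower level contain at most a single one.

Every string in $\phi_\ell$ has Hamming weight divisible by three. Its left half has weight divisible by three if it comes from the first term, and weight two if it comes from the second. Each string thus arises in only one way, and its amplitude is a single monomial in the parameters. It follows that the span of the vectors $\phi_k$ has dimension equal to the number of monomials that occur.

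A monomial occurs whenever its factors can be assigned disjoint blocks, with a block of level $\ell$ for each factor $x^\ell_{hij}$. Use only the levels $b+2\le\ell\le k/2$, of which there are at least $k/4$, and exponents at most $n^{1/4}$. The blocks then have total length at most $2s^3n^{3/4}\le n$, so they can be packed in decreasing order of size. This gives at least $n^{s^3k/16}$ monomials and proves Theorem 3.

Bounded rank is also important for efficiency. It cannot be replaced by a bounded bond dimension of the density operator, unless quantum computers can learn parity with noise. The reduction is a standard one \cite{MR}. Samples $(x,y\cdot x\oplus e)$, with a secret $y\in\{0,1\}^q$, uniform $x$, and noise of rate $1/4$, form a hidden Markov source with $O(q)$ states. Its entropy on $n$ bits is $H=n-\Omega(n/q)$.

Suppose that an efficient state-independent circuit stored such sources in $K\le H+\poly(q)\,n^{1-\Omega(1)}$ qubits, leaving all other qubits in $\ket0$ with probability at least $2/3$. For some $n=\poly(q)$ we could take $K=n-2$. On uniformly random bits, the other qubits would end in $\ket0$ with probability at most $2^{K-n}=1/4$. The circuit would therefore distinguish noisy parities from random data.

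\paragraph{Conclusion}
A homogeneous MPS can be disentangled as it arrives, from one copy, by a fixed circuit with polylogarithmic memory and polylogarithmic work per site. No assumption on injectivity, degeneracy or correlation length is needed, and the same holds for single-chain tomography. The memory is optimal for regular states. For the smaller class (\ref{mps}), it remains open whether circuits of size $\poly(n,d,\chi)$ can reach the counting bound of $O(d\chi^2\log n)$ qubits.

\end{document}
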